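\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Full-Model Optimality for Misspecified Linear Generative Priors in Compressed Sensing: A Sharp Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tunable generative prior allows the latent dimension to be chosen at inversion time. Li and Hand showed that tuning a linear prior brings no benefit in noiseless Gaussian compressed sensing when the signal is drawn exactly from the full model. We determine how much misspecification this conclusion tolerates. Let $c_i$ be the ratio of the second moment of the signal to the variance of the model along its $i$-th singular direction. We prove that the full model is the unique minimizer of the expected reconstruction error whenever $0<c_1\le\cdots\le c_n\le 2c_1$. The result holds at finite dimensions, for every spectrum and for random or deterministic signals, and it extends to noisy measurements with a misspecified noise level. Both the ordering and the constant $2$ are sharp: among signals whose second moments are a function of the model variances, they characterize optimality of the full model for all spectra. For unregularized reconstruction in the underdetermined regime, the ordering alone makes the error strictly decreasing in the latent dimension, at every noise level. The proofs rest on a correlation inequality for the eigenvectors of Wishart matrices.
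\end{abstract}

\section{Introduction}
In compressed sensing one observes
\[
y=Ax^\star+\eta,
\]
where $A\in\R^{m\times n}$ has few rows and $\eta$ is noise, and one seeks the signal $x^\star\in\R^n$. Since the measurements do not determine the signal, a prior is needed, and a trained generative model can supply it \cite{bora}. Gunn et al.~\cite{gunn} proposed training a nested family of such models and selecting the latent dimension once the inverse problem is known. In their experiments an intermediate dimension often gave the smallest error, and they explained this effect for denoising with linear generators.

Li and Hand \cite{lihand} examined the same question for compressed sensing. They considered the priors obtained by truncating the singular value decomposition of an invertible linear generator, with Gaussian $A$, no noise, and a signal sampled from the full model. Their main theorem states that the expected error $E(k)$ of the $k$-dimensional prior satisfies $E(n)\le E(k)$ for all $k$. For $k\le m-2$ this is the bound of Halko, Martinsson and Tropp for the randomized SVD \cite{hmt}, whose sharp form is due to Epperly and Webber \cite{ew}.

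When the signal is sampled from the full model, the full-model reconstruction is the posterior mean, and no estimator can do better. A trained model, however, does not reproduce the signal distribution exactly. Under a mismatch the posterior-mean argument gives only approximate optimality, and it no longer identifies the best $k$. The closest work on this situation concerns principal component regression with known covariance, which is equivalent to the present problem \cite{xuhsu}. Wu and Xu \cite[Corollary~3]{wuxu} proved that its limiting risk decreases beyond the interpolation threshold if the regression coefficients are larger along weaker directions. Their result concerns the proportional limit, with a spectrum that is bounded above and below and has a continuous limiting density. That monotonicity statement does not compare the two sides of the threshold. The effect of an underestimated model order on linear estimation is also studied in \cite{hellkvist}.

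We ask for which signals the full model remains exactly optimal, at finite dimensions and for all spectra. The answer consists of two conditions. The ratio of true to modeled variance must not decrease as one moves toward weaker directions, and it must vary by at most a factor of two. Noise fits into the same statement as one further direction, placed last.

\subsection{Methodology}
Let $2\le m\le n$. Let $G_n\in\R^{n\times n}$ have singular values $\sigma_1\ge\cdots\ge\sigma_n>0$ and left singular vectors $u_1,\dots,u_n$, and put $s_i=\sigma_i^2$. As in \cite{lihand}, the prior of dimension $k$ is
\[
\mathcal G_k=[\sigma_1u_1,\dots,\sigma_ku_k]\in\R^{n\times k},
\]
and $A$ has independent $\mathcal N(0,1)$ entries. We assume only that the pair $(x^\star,\eta)$ is independent of $A$ and has finite second moments. In particular, it may be deterministic. The \emph{mismatch ratios} and the noise level are
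\[
c_i=\frac{\EE\langle u_i,x^\star\rangle^2}{\sigma_i^2}\quad(1\le i\le n),
\qquad \nu=\frac1m\EE\|\eta\|_2^2 .
\]
We reconstruct with the MAP estimator for an assumed noise variance $\gamma>0$:
\begin{equation}\label{eq:map}
\widehat x(k)=\mathcal G_k\widehat z(k),\qquad
\widehat z(k)=\argmin_{z\in\R^k}\ \|A\mathcal G_kz-y\|_2^2+\gamma\|z\|_2^2 .
\end{equation}
For $\gamma=0$ we use the limit $\widehat z(k)=(A\mathcal G_k)^\dagger y$, which is the estimator of \cite{lihand}. The expected reconstruction error is
\[
E(k)=\EE\|\widehat x(k)-x^\star\|_2^2\in[0,\infty].
\]
We write $E_0(k)$ for its value in the \emph{matched case} $c_1=\cdots=c_n=1$, $\nu=\gamma$, and we put $\Delta_k=E_0(k)-E_0(n)$.

\subsection{Main results}
Our main theorem shows that the full model is strictly optimal for a range of misspecified signals and noise levels.

\begin{theorem}[Optimality of the full model under misspecification]\label{thm:main}
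Let $\gamma\ge0$. If $\gamma>0$, put $c_{n+1}=\nu/\gamma$. If $\gamma=0$, assume $\nu=0$ and put $c_{n+1}=c_n$. Suppose that
\begin{equation}\label{eq:window}
0<c_1\le c_2\le\cdots\le c_{n+1}\le 2c_1 .
\end{equation}
Then
\[
E(n)<E(k)\qquad\text{for every }1\le k<n,
\]
and whenever $E(k)$ is finite,
\begin{equation}\label{eq:gap}
E(k)-E(n)\ge(2c_{k+1}-c_{n+1})\,\Delta_k .
\end{equation}
For a given $k$, the last inequality in \eqref{eq:window} may be weakened to $c_{n+1}\le2c_{k+1}$.
\end{theorem}

The main theorem of \cite{lihand} follows by taking $\gamma=0$ and $c_1=\cdots=c_n=1$. The next result shows that neither part of \eqref{eq:window} can be relaxed. For fixed $m$, say that the full model is \emph{universally optimal} if $E(n)\le E(k)$ for all $n\ge m$, all spectra and all $1\le k\le n$.

\begin{theorem}[Characterization]\label{thm:sharp}
Fix $m\ge3$.
\begin{enumerate}
\item[(a)] Let $\gamma=\nu=0$, and let $c_i=\varphi(\sigma_i^2)$ for an arbitrary function $\varphi:(0,\infty)\to(0,\infty)$. The full model is universally optimal if and only if $\varphi$ is nonincreasing and $\sup\varphi\le2\inf\varphi$.
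\item[(b)] Let $\gamma>0$ and $c_1=\cdots=c_n=1$. The full model is universally optimal if and only if $\gamma\le\nu\le2\gamma$.
\end{enumerate}
\end{theorem}

Among the priors that fit the measurements exactly, the factor of two is not needed and the noise is unrestricted.

\begin{theorem}[Underdetermined regime]\label{thm:mono}
Let $\gamma=0$, let $\nu\ge0$ be arbitrary, and suppose that $n\ge m+2$ and $0<c_1\le\cdots\le c_n$. Then
\[
\infty>E(m+2)>E(m+3)>\cdots>E(n),
\]
and $E(k)-E(n)\ge c_{k+1}\Delta_k$ for $m+2\le k<n$.
\end{theorem}

For $\gamma=0$ these gaps can be made explicit. Write
\[
\tau_k=\sum_{i=k+1}^ns_i,\qquad \bar s_{\ell,k}=\frac1{k-\ell}\sum_{i=\ell+1}^ks_i .
\]

\begin{proposition}[The cost of truncation]\label{prop:cost}
Let $\gamma=0$ and $1\le k<n$.
\begin{enumerate}
\item[(a)] If $k\ge m+2$, then for every integer $0\le\ell<m$,
\[
\Delta_k\ge\frac{m-\ell}{k-m-1}\cdot
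\frac{\tau_k^2}{\tau_k+(k-m-1)(\bar s_{\ell,k}-\bar s_{\ell,n})}
\ge\frac{m-\ell}{k-m-1}\cdot\frac{\tau_k^2}{\tau_\ell}.
\]
The first inequality is an equality for a flat spectrum and $\ell=0$.
\item[(b)] If $|k-m|\le1$ and $c_n>0$, then $E(k)=\infty$.
\item[(c)] \textup{(Epperly and Webber \cite{ew}.)} If $k\le m-2$, then
$\Delta_k\ge\dfrac{m-k}{n-k}\cdot\dfrac{m-1}{m-k-1}\,\tau_k$.
\end{enumerate}
\end{proposition}

\subsection{Examples}
We illustrate the results with $\gamma=0$.
\begin{itemize}
\item \emph{A fixed signal.} Let $x^\star=\sum_iz_i\sigma_iu_i$ with $1\le|z_1|\le\cdots\le|z_n|\le\sqrt2$ and no noise. The full model is strictly optimal for this one signal, the expectation being over $A$ alone.
\item \emph{Representation error.} Let $x^\star$ be a sample from the full model plus an independent isotropic perturbation with variance $\delta$ per coordinate. Then $c_i=1+\delta/s_i$. Theorem~\ref{thm:main} applies without noise if $\delta\le s_n$, and Theorem~\ref{thm:mono} applies for every $\delta$.
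\item \emph{Power laws.} Let $s_i=i^{-\alpha}$ with $\alpha>1$, and let the signal have second moments $i^{-\beta}$. Theorem~\ref{thm:mono} applies for all $\beta\le\alpha$. If $m\ge4$ and $n\ge4m$, take $\ell=\lfloor m/2\rfloor$ in Proposition~\ref{prop:cost}(a). Since $E_0(n)\le E_0(\ell)\le3\tau_\ell$, the relative loss $\Delta_{2m}/E_0(n)$ is bounded below by a positive constant that depends only on $\alpha$.
\end{itemize}

\subsection{Discussion}
By Theorem~\ref{thm:sharp}, a benefit from tuning requires neither a nonlinear generator nor noise. It occurs for some spectrum as soon as the model overstates weak directions relative to strong ones, however slightly. Errors of the opposite kind leave the full model optimal up to a factor of two.

The number $2$ has a simple counterpart in denoising, the setting analyzed in \cite{gunn}. There the coordinates decouple, and with $c_i=1$ the MAP estimator benefits from coordinate $i$ exactly when $\nu<2\gamma+s_i$. In compressed sensing, each added coordinate changes the estimates of all the others. This interaction produces the ordering condition and the lower threshold $\nu\ge\gamma$, and controlling it is the main work of the proof.

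Monotonicity in the matched noiseless case is stated in \cite[Theorem~2]{lihand}. We do not rely on that statement, for two reasons. First, it includes finiteness at $k=m+1$, which fails for $n>m+1$ by Proposition~\ref{prop:cost}(b). Second, its proof uses the claim \cite[Lemma~7]{lihand} that appending a column to $M$ cannot increase a diagonal entry of $M^\dagger(M^\dagger)^\top$. Appending $(3,1)^\top$ to $\diag(3,1)$ raises the first such entry from $9/81$ to $13/81$. Theorem~\ref{thm:mono} shows that the asserted monotonicity in expectation is nevertheless true.

\subsection{Organization of the paper}
Sections~\ref{sec:diag}--\ref{sec:aux} prove Theorem~\ref{thm:main}. Section~\ref{sec:under} treats the underdetermined regime, and Section~\ref{sec:over} treats the remaining dimensions. Section~\ref{sec:sharp} proves Theorem~\ref{thm:sharp}. The correlation inequality is proved in Appendix~\ref{app:corr}, and standard facts on Wishart matrices are recalled in Appendix~\ref{app:wishart}.

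\subsection{Notation}
The columns of $A$ are $a_1,\dots,a_n$, and $A_k=[a_1,\dots,a_k]$. We set
\begin{gather*}
D_k=\diag(s_1,\dots,s_k),\qquad C_k=\diag(c_1,\dots,c_k),\\
X_k=A_kD_k^{1/2},\qquad S_k=\gamma I_m+X_kX_k^\top .
\end{gather*}
The matrix $R_k\in\R^{n\times m}$ has first $k$ rows $D_k^{1/2}X_k^\top S_k^{-1}$ if $\gamma>0$, and $D_k^{1/2}X_k^\dagger$ if $\gamma=0$. Its other rows are zero. We put $T(k)=\EE\|R_k\|_F^2$. A diagonal matrix is called \emph{nonincreasing} if its diagonal entries form a nonincreasing sequence. Standard basis vectors are denoted $e_j$.

\section{Proof of the main theorem}
We first reduce to diagonal generators. We then split $E(k)-E(n)$ into one contribution from each signal coordinate and one from the noise. Each contribution is a cross term minus a square, and the theorem follows once the signs of the cross terms are known.

\subsection{Reduction to diagonal generators}\label{sec:diag}
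\begin{lemma}\label{lem:diag}
For every $k$,
\begin{equation}\label{eq:risk}
E(k)=\sum_{j=1}^nc_js_j\,\EE\|e_j-R_ka_j\|_2^2+\nu\,T(k),
\end{equation}
with the convention $0\cdot\infty=0$. For $j>k$ we have $\EE\|e_j-R_ka_j\|_2^2=1+T(k)$.
\end{lemma}

\begin{proof}
By rotational invariance of $A$ we may take $u_i=e_i$, so that $\widehat x(k)=R_ky$. If $O$ is orthogonal and $Q$ is a diagonal matrix of signs, then $OAQ$ has the law of $A$, and $R_k(OAQ)=QR_k(A)O^\top$. Hence $E(k)$ is unchanged when $(x^\star,\eta)$ is replaced by $(Qx^\star,O^\top\eta)$. Choose $Q$ and $O$ uniformly and independently. The second-moment matrix of the new pair is $\diag(C_nD_n,\nu I_m)$, which gives \eqref{eq:risk}. For $j>k$, the vector $a_j$ is independent of $R_k$, and $R_ka_j$ is orthogonal to $e_j$.
\end{proof}

\subsection{Proof of Main Result}\label{sec:main}
Let $\gamma>0$ and fix $k<n$. Since $S_k,S_n\succeq\gamma I$, all the quantities below are bounded by polynomials in $\|A\|$, and are therefore integrable. Define
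\begin{gather*}
\bar X=[X_n,\ \sqrt\gamma I_m],\qquad J_k=[D_n^{1/2},\ 0]-R_k\bar X,\\
Z=J_k-J_n=(R_n-R_k)\bar X .
\end{gather*}
For an $n\times(n+m)$ matrix, let the superscript $(j)$ select column $j$ if $j\le n$, and the last $m$ columns if $j=n+1$. Lemma~\ref{lem:diag} says that $E(k)=\sum_{j=1}^{n+1}c_j\EE\|J_k^{(j)}\|_F^2$, and likewise for $E(n)$. With
\[
\pi_j=\EE\langle Z^{(j)},J_k^{(j)}\rangle,\qquad \zeta_j=\EE\|Z^{(j)}\|_F^2,
\]
expanding $J_n=J_k-Z$ gives
\begin{equation}\label{eq:split}
E(k)-E(n)=\sum_{j=1}^{n+1}c_j(2\pi_j-\zeta_j).
\end{equation}
Moreover $J_n\bar X^\top=D_nA^\top-R_nS_n=0$, so $\langle Z,J_n\rangle=0$. Together with \eqref{eq:split} in the matched case, this yields
\begin{equation}\label{eq:sum}
\sum_{j=1}^{n+1}\pi_j=\sum_{j=1}^{n+1}\zeta_j=\Delta_k .
\end{equation}
The following lemma is proved in Section~\ref{sec:aux}.

\begin{lemma}[Signs of the cross terms]\label{lem:sign}
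\leavevmode
\begin{enumerate}
\item[(a)] If $k<j\le n+1$, then $\pi_j\ge0$.
\item[(b)] If $f_1\ge\cdots\ge f_k\ge0$, then $\sum_{j=1}^kf_j\pi_j\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $0<c_1\le\cdots\le c_{n+1}\le2c_{k+1}$.

\smallskip\noindent\textbf{Case 1: $\gamma>0$.}
Lemma~\ref{lem:sign}, with $f_j=c_{k+1}-c_j$ in part (b), gives $\sum_{j=1}^{n+1}(c_j-c_{k+1})\pi_j\ge0$. By \eqref{eq:split} and \eqref{eq:sum},
\[
E(k)-E(n)\ge\sum_{j=1}^{n+1}(2c_{k+1}-c_j)\,\zeta_j .
\]
Every coefficient is at least $2c_{k+1}-c_{n+1}\ge0$, which proves \eqref{eq:gap}. Keeping only the $(k+1,k+1)$ entry of $Z$, we also obtain
\begin{equation}\label{eq:strict}
E(k)-E(n)\ge c_{k+1}s_{k+1}^3\,\EE\bigl(a_{k+1}^\top S_n^{-1}a_{k+1}\bigr)^2>0 .
\end{equation}

\smallskip\noindent\textbf{Case 2: $\gamma=0$.}
Apply Case 1 with $\nu=c_n\gamma$, and let $\gamma\downarrow0$. Each $R_k$ converges to its value at $\gamma=0$. The matrix $J_n=[D_n^{1/2},0](I-\bar X^\dagger\bar X)$ has norm at most $\sigma_1$. Hence $E(n)$ converges to its value at $\gamma=0$, which is finite. If $|k-m|\le1$, Proposition~\ref{prop:cost}(b) finishes the proof.

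Suppose that $|k-m|\ge2$. The first $k$ columns of $J_k$ have norm at most $\sigma_1$. Also
\begin{equation}\label{eq:dom}
\|R_k\|_F^2\le s_1\|X_k^\dagger\|_F^2\le\frac{s_1}{s_k}\|A_k^\dagger\|_F^2\qquad(\gamma\ge0),
\end{equation}
and the right side is integrable by Appendix~\ref{app:wishart}. By Lemma~\ref{lem:diag} and dominated convergence, $E(k)$ and $\Delta_k$ converge to their finite values at $\gamma=0$. Thus \eqref{eq:gap} persists. Strict inequality persists as well, because the lower bound in \eqref{eq:strict} increases as $\gamma$ decreases.
\end{proof}

\subsection{Auxiliary Lemmas for the Main Result}\label{sec:aux}
Write
\begin{equation}\label{eq:eig}
X_k^\top X_k=\sum_{i=1}^k\lambda_iv_iv_i^\top,\qquad\lambda_1\ge\cdots\ge\lambda_k\ge0,
\end{equation}
and let $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$. Given $X_k$, we choose the orthonormal eigenbasis uniformly among all those satisfying \eqref{eq:eig}, independently of the other columns of $A$. The next lemma is our main tool. It is proved in Appendix~\ref{app:corr}.

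\begin{lemma}[Correlation inequality]\label{lem:corr}
If $F$ and $H$ are nonincreasing diagonal $k\times k$ matrices, then for $i\ne j$,
\[
\EE\bigl[(v_i^\top Fv_j)(v_i^\top Hv_j)\mid\Lambda\bigr]\ge0\quad\text{almost surely}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
Abbreviate $S=S_k$ and $X=X_k$, and put
\[
\Omega=S^{-1}-S_n^{-1}\succeq0,\qquad M=XD_kX^\top\succeq0 .
\]
The first $k$ rows of $R_n-R_k$ are $-D_k^{1/2}X^\top\Omega$.

Consider the matrices $\bar\Omega=\EE[\Omega\mid A_k]$ and $K_j=\EE[a_ja_j^\top S_n^{-1}\mid A_k]$ for $k<j\le n$. Each is a function $\Psi(S)$ of $S$ alone. Rotating $a_{k+1},\dots,a_n$ shows that $\Psi(OSO^\top)=O\Psi(S)O^\top$ for orthogonal $O$. At a diagonal argument, $\Psi$ commutes with all diagonal sign matrices and is thus diagonal. Therefore $\bar\Omega$ and $K_j$ are diagonal in every ordered orthonormal eigenbasis of $S$, with diagonal entries that depend only on $\Lambda$.

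\smallskip\noindent\emph{The noise.} We have $Z^{(n+1)}=\sqrt\gamma(R_n-R_k)$ and $J_k^{(n+1)}=-\sqrt\gamma R_k$. Since $S^{-1}\bar\Omega\succeq0$,
\[
\pi_{n+1}=\gamma\,\EE\Tr(MS^{-1}\bar\Omega)\ge0 .
\]

\smallskip\noindent\emph{The discarded coordinates.} Let $k<j\le n$. Then $Z^{(j)}=\sigma_j(R_n-R_k)a_j$ and $J_k^{(j)}=\sigma_j(e_j-R_ka_j)$, so
\begin{align*}
\pi_j&=s_j^2\,\EE\,a_j^\top S_n^{-1}a_j+s_j\,\EE\,a_j^\top\Omega MS^{-1}a_j\\
&=s_j^2\,\EE\,a_j^\top S_n^{-1}a_j+s_j\,\EE\Tr\bigl(MS^{-1}(S^{-1}-K_j)\bigr).
\end{align*}
As $K_j$ commutes with $S$, it suffices to show that $K_j\preceq S^{-1}$. The matrix $B=S_n-s_ja_ja_j^\top\succeq S$ does not involve $a_j$, and the Sherman--Morrison formula gives
\[
a_ja_j^\top S_n^{-1}=\frac{a_ja_j^\top}{1+s_ja_j^\top B^{-1}a_j}\,B^{-1}.
\]
After averaging over $a_j$, the first factor is diagonal in an eigenbasis of $B$, with entries in $[0,1]$. The average of the product is thus symmetric and at most $B^{-1}\preceq S^{-1}$. Averaging over the other discarded columns proves (a).

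\smallskip\noindent\emph{The retained coordinates.} The first $k$ columns of $J_k$ vanish below row $k$. The upper left $k\times k$ blocks of $J_k$ and $Z$ are, respectively,
\[
\gamma D_k^{1/2}(\gamma I+X^\top X)^{-1}\qquad\text{and}\qquad-D_k^{1/2}X^\top\Omega X .
\]
The structure of $\bar\Omega$ and the singular value decomposition of $X$ give $X^\top\bar\Omega X=\sum_i\omega_i(\Lambda)v_iv_i^\top$ with $\omega_i\ge0$. For $F=\diag(f_1,\dots,f_k)$ we obtain
\[
\sum_{j=1}^kf_j\pi_j
=-\EE\sum_{i,j=1}^k\frac{\gamma\,\omega_i(\Lambda)}{\gamma+\lambda_j}\,(v_i^\top Fv_j)(v_i^\top D_kv_j).
\]
The summands with $i=j$ are nonnegative because $F,D_k\succeq0$. The others have nonnegative conditional expectation by Lemma~\ref{lem:corr}. This proves (b).
\end{proof}

\subsection{Main Result for Underdetermined System}\label{sec:under}
In this section $\gamma=0$ and $m+2\le k<n$. All errors are finite by Lemma~\ref{lem:diag} and \eqref{eq:dom}. Put
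\[
s=s_{k+1},\qquad N=I-X_k^\dagger X_k,\qquad b=X_k^\dagger a_{k+1},\qquad q=\|b\|_2^2 .
\]
Note that $Nb=0$ and $\EE q<\infty$. For a diagonal matrix $F$, define
\begin{gather*}
\mathcal X(F)=\EE\,\frac{s\,b^\top FND_kb}{1+sq},\qquad
\mathcal Y(F)=\EE\,\frac{s^2(b^\top Fb)(1+b^\top D_kb)}{(1+sq)^2},\\
\mathcal Z=\EE\,\frac{s^2q(2+sq)(1+b^\top D_kb)}{(1+sq)^2}.
\end{gather*}

\begin{lemma}\label{lem:step}
For arbitrary mismatch ratios and noise level,
\begin{equation}\label{eq:step}
\begin{split}
E(k)-E(k+1)={}&-2\mathcal X(C_k)-\mathcal Y(C_k)+c_{k+1}\mathcal Z\\
&+\Bigl(\nu+\sum_{j=k+2}^nc_js_j\Bigr)\bigl(T(k)-T(k+1)\bigr).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
By the Sherman--Morrison formula, for every $y\in\R^m$,
\[
R_{k+1}y=R_ky+\frac{s\,b^\top X_k^\dagger y}{1+sq}\,w,\qquad w=(-D_k^{1/2}b,\,1,\,0,\dots,0).
\]
Here $\|w\|_2^2=1+b^\top D_kb$. For a signal $x=(D_k^{1/2}z,0)$ we have $x-R_kAx=(D_k^{1/2}Nz,0)$ and $b^\top X_k^\dagger Ax=b^\top z$. Passing from $k$ to $k+1$ therefore increases its squared error by
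\[
\frac{2s(b^\top z)(z^\top ND_kb)}{1+sq}+\frac{s^2(b^\top z)^2\|w\|_2^2}{(1+sq)^2}.
\]
Taking $z=\sqrt{c_j}\,e_j$ and summing over $j\le k$ gives the first two terms of \eqref{eq:step}. For $x=e_{k+1}$ the error changes from $w$ to $w/(1+sq)$, which gives the third. The last term comes from Lemma~\ref{lem:diag}.
\end{proof}

\begin{lemma}\label{lem:var}
We have $\mathcal X(F)\ge0$ for every nonincreasing $F$, and $T(k+1)\le T(k)$.
\end{lemma}

\begin{proof}
In the notation of \eqref{eq:eig}, $N=\sum_{j>m}v_jv_j^\top$ and $b=\sum_{i\le m}g_i\lambda_i^{-1/2}v_i$. The vector $g$ is standard Gaussian and independent of the eigenvalues and eigenvectors. Since $q=\sum_ig_i^2/\lambda_i$ is even in each $g_i$,
\[
\mathcal X(F)=\EE\sum_{i\le m<j}\frac{s\,g_i^2/\lambda_i}{1+sq}\,(v_i^\top Fv_j)(v_i^\top D_kv_j).
\]
This is nonnegative by Lemma~\ref{lem:corr}.

For the second claim, replace $s_{k+1}$ by $\theta\in(0,s_{k+1}]$. Let $D=\diag(s_1,\dots,s_k,\theta)$, $X=A_{k+1}D^{1/2}$ and $e=e_{k+1}$, and put
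\[
R(\theta)=DA_{k+1}^\top(A_{k+1}DA_{k+1}^\top)^{-1}=D^{1/2}X^\dagger .
\]
Differentiation gives $R'(\theta)=\theta^{-1}D^{1/2}(I-X^\dagger X)ee^\top X^\dagger$. In terms of the eigenpairs of $X^\top X$,
\[
\frac{d}{d\theta}\|R(\theta)\|_F^2=\frac2\theta\sum_{i\le m<j}\frac1{\lambda_i}\,(v_i^\top ee^\top v_j)(v_i^\top Dv_j).
\]
The absolute value of this expression is at most $2s_1\theta^{-1}\Tr S_k^{-1}$, which is integrable. Both $-ee^\top$ and $D$ are nonincreasing, so its expectation is nonpositive by Lemma~\ref{lem:corr} in dimension $k+1$. Hence $T(k+1)\le\EE\|R(\theta)\|_F^2$. Finally, $\|R(\theta)\|_F^2\le s_1\Tr S_k^{-1}$, so $\EE\|R(\theta)\|_F^2\to T(k)$ as $\theta\downarrow0$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
The matrix $-C_k$ is nonincreasing, so $\mathcal X(C_k)\le0$. Also $\mathcal Y(C_k)\le c_{k+1}\mathcal Y(I)$ and $\mathcal X(I)=0$. Lemmas~\ref{lem:step} and~\ref{lem:var} give
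\begin{align*}
E(k)-E(k+1)&\ge c_{k+1}\Bigl[\mathcal Z-\mathcal Y(I)+\tau_{k+1}\bigl(T(k)-T(k+1)\bigr)\Bigr]\\
&=c_{k+1}\bigl(E_0(k)-E_0(k+1)\bigr).
\end{align*}
The bracket is positive because $\mathcal Z>\mathcal Y(I)$. Summing from $k$ to $n-1$ and using the ordering of the $c_j$ gives $E(k)-E(n)\ge c_{k+1}\Delta_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cost}(a)]
Take $x^\star\sim\mathcal N(0,D_n)$ and $\eta=0$. Then $\widehat x(n)=\EE[x^\star\mid A,y]$, so $\Delta_k=\EE\|\widehat x(k)-\widehat x(n)\|_2^2$. For any square-integrable function $w$ of $(A,y)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Delta_k\,\EE\|w\|_2^2\ge\bigl(\EE\langle\widehat x(k)-x^\star,w\rangle\bigr)^2 .
\end{equation}
Split $x^\star=(x_0,x_1,x_2)$ into blocks of sizes $\ell$, $k-\ell$ and $n-k$. Let the columns of $O$ be an orthonormal basis of the orthogonal complement of the range of $A_\ell$, chosen as a function of $A_\ell$. Then $O^\top A=[0,B_1,B_2]$, where $B=[B_1,B_2]$ is a standard Gaussian $(m-\ell)\times(n-\ell)$ matrix. Put
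\[
y'=O^\top y=B_1x_1+B_2x_2,\qquad w=(0,B_1^\dagger y',0)-(0,B^\dagger y').
\]
The vector $B^\dagger y'$ is the orthogonal projection of $(B_1^\dagger y',0)$ onto the row space of $B$. Thus $\|w\|_2^2=y'^\top\bigl((B_1B_1^\top)^{-1}-(BB^\top)^{-1}\bigr)y'$, and Appendix~\ref{app:wishart} yields
\[
\EE\|w\|_2^2=(m-\ell)\Bigl(\bar s_{\ell,k}+\frac{\tau_k}{k-m-1}-\bar s_{\ell,n}\Bigr).
\]
The error $\widehat x(k)-x^\star=(d_0,d_1,-x_2)$ lies in the kernel of $A$. Hence $B_1d_1=B_2x_2$, and $(d_1,-x_2)$ is orthogonal to $B^\dagger y'$. Therefore
\[
\EE\langle\widehat x(k)-x^\star,w\rangle=\EE\,(B_2x_2)^\top(B_1B_1^\top)^{-1}y'=\frac{(m-\ell)\tau_k}{k-m-1}.
\]
Substitution in \eqref{eq:cs} proves the first inequality. The second follows from $(k-m-1)\bar s_{\ell,k}\le\tau_\ell-\tau_k$. For a flat spectrum and $\ell=0$ we have $w=\widehat x(k)-\widehat x(n)$, so \eqref{eq:cs} is an equality.
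\end{proof}

\subsection{The overdetermined system and boundary divergence}\label{sec:over}
Let $\gamma=\nu=0$. For $k\le m$ the first $k$ rows of $R_k$ form $A_k^\dagger$. Lemma~\ref{lem:diag} and Appendix~\ref{app:wishart} then give the familiar formula
\begin{equation}\label{eq:over}
E(k)=\frac{m-1}{m-k-1}\sum_{j=k+1}^nc_js_j\qquad(1\le k\le m-2).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cost}(b) and (c)]
For $k=m+1$ the first $k$ rows of $R_k$ form a right inverse of $A_k$, and $A_k^\dagger$ is the right inverse of least Frobenius norm. Thus $\|R_k\|_F\ge\|A_k^\dagger\|_F$ for all $k\le m+1$. For any noise level, Lemma~\ref{lem:diag} gives $E(k)\ge c_ns_n\EE\|A_k^\dagger\|_F^2$. This is infinite when $|k-m|\le1$, which proves (b).

For (c), note that $E_0(n)=\EE\|(I-P)D_n^{1/2}\|_F^2$, where $P$ projects onto the range of $D_n^{1/2}A^\top$. By \cite[Theorem~3.2]{ew}, this expectation is at most $\frac{n-m}{n-k}\cdot\frac{m-1}{m-k-1}\tau_k$ for each $k\le m-2$. Subtract this bound from \eqref{eq:over} with $c_j=1$.
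\end{proof}

\subsection{Sharpness of the conditions}\label{sec:sharp}
In both parts of Theorem~\ref{thm:sharp}, sufficiency follows from Theorem~\ref{thm:main}. We prove necessity.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Assume that the full model is universally optimal.

\smallskip\noindent\textbf{Step 1: the factor of two.} We claim that
\begin{equation}\label{eq:limsup}
\limsup_{\varepsilon\downarrow0}\varphi(\varepsilon)\le2\varphi(\rho)\qquad\text{for every }\rho>0 .
\end{equation}
Otherwise there are $\rho>0$, $K>2$ and a sequence $\varepsilon\downarrow0$ along which $\varphi(\varepsilon)\ge K\varphi(\rho)$. Consider the variances $(s_1,\rho,\varepsilon,\dots,\varepsilon)$ with $L=\lceil\rho/(\delta\varepsilon)\rceil$ copies of $\varepsilon$, where $\delta>0$ is chosen below. Let $D$ and $C$ be $D_n$ and $C_n$ with the first coordinate removed. By \eqref{eq:over}, $E(1)=\frac{m-1}{m-2}\Tr(CD)$ for every $s_1\ge\rho$.

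We bound $E(n)$ from below as $s_1\to\infty$. By \eqref{eq:risk}, setting the first signal coordinate to zero cannot increase $E(n)$. So take $x^\star=(0,x)$ with $\EE xx^\top=CD$. After rotating the measurements,
\[
A=\begin{pmatrix}\|a_1\|_2&g^\top\\0&A'\end{pmatrix},
\]
where $g$ and $A'$ are standard Gaussian, and $a_1,g,A'$ are independent. The reconstruction error is $(-g^\top d/\|a_1\|_2,\ d)$, where $d$ minimizes
\[
\frac{(g^\top d)^2}{s_1\|a_1\|_2^2}+(x+d)^\top D^{-1}(x+d)\quad\text{subject to }A'd=0 .
\]
As $s_1\to\infty$, the minimizer converges to $-D^{1/2}(I-P)D^{-1/2}x$, where $P$ projects onto the row space of $A'D^{1/2}$. This limit is independent of $(a_1,g)$. By Fatou's lemma,
\[
\liminf_{s_1\to\infty}E(n)\ge\frac{m-1}{m-2}\,\EE\Tr\bigl(C(I-P)D(I-P)\bigr).
\]
Consequently $E(1)<E(n)$ for large $s_1$, provided that
\begin{equation}\label{eq:neg}
\EE\bigl[2\Tr(CDP)-\Tr(CPDP)\bigr]<0 .
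\end{equation}

Let $p=P_{11}$. Since $\Tr P\le m$ and $\sum_{i>1}P_{i1}^2=p(1-p)$,
\[
\Tr(CDP)\le\rho\varphi(\rho)p+m\varepsilon\varphi(\varepsilon),\qquad
\Tr(CPDP)\ge\rho\varphi(\varepsilon)p(1-p).
\]
The left side of \eqref{eq:neg}, divided by $\rho\varphi(\varepsilon)$, is therefore at most
\begin{equation}\label{eq:p}
\EE p^2-\Bigl(1-\frac2K\Bigr)\EE p+\frac{2m\varepsilon}{\rho}.
\end{equation}
We have $p=\xi/(1+\xi)$ with $\xi=\rho\,a^\top(\varepsilon W)^{-1}a$. Here $a$ is the first column of $A'$, and $W$ is the sum of the outer products of the other $L$ columns. By the law of large numbers, $\xi$ converges in distribution to $\delta\chi^2_{m-1}$ as $\varepsilon\downarrow0$. The limits of $\EE p$ and $\EE p^2$ are thus $(m-1)\delta+O(\delta^2)$ and $O(\delta^2)$. Choosing first $\delta$ and then $\varepsilon$ small makes \eqref{eq:p} negative. This contradiction proves \eqref{eq:limsup}.

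\smallskip\noindent\textbf{Step 2: the ordering.} Suppose that $\rho_1>\rho_2$ and $\varphi(\rho_1)>\varphi(\rho_2)$. Take $k=m+2$, $n=k+1$ and the variances $(\rho_1,\rho_2,\dots,\rho_2,s)$, and let $s\downarrow0$. We use the notation of Section~\ref{sec:under}. Since $C_k=\alpha I+\beta D_k$ with $\beta>0$, and $Nb=0$,
\[
\frac{\mathcal X(C_k)}s=\beta\,\EE\frac{\|ND_kb\|_2^2}{1+sq}\longrightarrow\beta\,\EE\|ND_kb\|_2^2 .
\]
The limit is positive, because $ND_kb=(\rho_1-\rho_2)b_1Ne_1$ is almost surely nonzero. By dominated convergence,
\[
\frac{\mathcal Z}s=\EE\Bigl[\bigl(1-(1+sq)^{-2}\bigr)(1+b^\top D_kb)\Bigr]\longrightarrow0 ,
\]
and $c_n=\varphi(s)$ stays bounded by \eqref{eq:limsup}. The last term of \eqref{eq:step} vanishes and $\mathcal Y(C_k)\ge0$. Hence $E(n-1)<E(n)$ for small $s$, a contradiction.

Thus $\varphi$ is nonincreasing, and \eqref{eq:limsup} now says that $\sup\varphi\le2\inf\varphi$.
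\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Because $\gamma>0$, the Taylor remainders below have coefficients bounded by polynomials in $\|A\|$, so we may take expectations.

Suppose that $\nu>2\gamma$, and take $s_1=\cdots=s_n=s\downarrow0$. The first $k$ rows of $R_k$ equal $(s/\gamma)A_k^\top+O(s^2)$, so \eqref{eq:risk} gives
\[
E(k)=ns+\frac{km(\nu-2\gamma)}{\gamma^2}\,s^2+O(s^3).
\]
Hence $E(1)<E(n)$ for small $s$.

Suppose that $\nu<\gamma$. Fix $s_1,\dots,s_{n-1}$ and let $s_n=s\downarrow0$. By \eqref{eq:risk},
\[
E(n-1)-E(n)=\Delta_{n-1}-(\gamma-\nu)\bigl(T(n-1)-T(n)\bigr).
\]
Since $R_n-R_{n-1}=O(s)$, equation \eqref{eq:sum} gives $\Delta_{n-1}=O(s^2)$. With $S=S_{n-1}$ and $M=X_{n-1}D_{n-1}X_{n-1}^\top$,
\begin{align*}
T(n)&=\EE\Tr\bigl((M+s^2a_na_n^\top)(S+sa_na_n^\top)^{-2}\bigr)\\
&=T(n-1)-2s\,\EE\Tr(MS^{-3})+O(s^2).
\end{align*}
As $\EE\Tr(MS^{-3})>0$, we get $E(n-1)<E(n)$ for small $s$.
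\end{proof}

\appendix
\section{Proof of the correlation inequality}\label{app:corr}
For diagonal $k\times k$ matrices $Y$ and $\Lambda$, let $\mu_{Y,\Lambda}$ be the probability measure on orthogonal matrices $V=[v_1,\dots,v_k]$ whose density with respect to Haar measure is proportional to $\exp\Tr(YV\Lambda V^\top)$.

\begin{lemma}\label{lem:hciz}
If $Y,\Lambda,F,H$ are nonincreasing diagonal matrices and $i\ne j$, then
\[
\int(v_i^\top Fv_j)(v_i^\top Hv_j)\,d\mu_{Y,\Lambda}(V)\ge0 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
If $D_k=I$, the eigenbasis in \eqref{eq:eig} is Haar distributed and independent of $\Lambda$. Relative to this case, the law of $X_k$ has density proportional to
\[
\exp\Bigl(-\tfrac12\Tr(D_k^{-1}V\Lambda V^\top)+\tfrac12\Tr\Lambda\Bigr).
\]
The conditional law of $V$ given $\Lambda$ is therefore $\mu_{Y,\Lambda}$ with $Y=-\frac12D_k^{-1}$. This $Y$ is nonincreasing, so Lemma~\ref{lem:hciz} applies.
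\end{proof}

Our proof of Lemma~\ref{lem:hciz} uses the eigenvector moment flow of Bourgade and Yau \cite{by}. The two observables below are polarized forms of the bosonic observable of \cite{byy} and the fermionic observable of Benigni \cite{benigni}, who also combined them to isolate off-diagonal overlaps. We compare each with independent random walks, following the comparison inequalities of Liggett \cite[Chapter~VIII]{liggett} and of Giardin\`a, Redig and Vafayi \cite{grv}. Those inequalities are stated for positive definite functions. Here the required sign comes instead from the fact that the one-particle flow preserves order.

We quote the following result \cite[Theorem~2.3]{by}, with time rescaled. Let $B_t$ be a symmetric matrix whose entries on and above the diagonal are independent Brownian motions, with variance $2t$ on the diagonal and $t$ off it. Let $Y$ have strictly decreasing diagonal. Then the eigenvalues $\lambda_1(t)>\cdots>\lambda_k(t)$ of $Y+B_t$ almost surely never collide. Moreover, $Y+B_t$ has the law of $V_t\Lambda_tV_t^\top$, where $V_0=I$ and, conditionally on the entire eigenvalue path,
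\begin{equation}\label{eq:sde}
dv_i=\sum_{l\ne i}\frac{v_l\,dW_{il}}{\lambda_i-\lambda_l}-\frac12\sum_{l\ne i}\frac{v_i\,dt}{(\lambda_i-\lambda_l)^2}.
\end{equation}
Here the $W_{il}=W_{li}$ are independent standard Brownian motions.

We also use a standard positivity principle. Suppose that $\dot u=Q(t)u+p(t)$ with continuous coefficients, that the off-diagonal entries of $Q$ are nonnegative, and that $p\ge0$ and $u(0)\ge0$ entrywise. Then $u(t)\ge0$. Indeed, on a bounded interval, multiplying $u$ by $e^{\kappa t}$ with $\kappa$ large makes all coefficients nonnegative, and then every Picard iterate is nonnegative.

\begin{proof}[Proof of Lemma~\ref{lem:hciz}]
The integral is continuous in $(Y,\Lambda)$, so we may assume that $Y$ has distinct entries. Condition on the eigenvalue path on $[0,\frac12]$, and denote conditional expectations by a bar. The rates $r_{il}(t)=(\lambda_i(t)-\lambda_l(t))^{-2}$ are continuous. By It\^o's formula, the generator of \eqref{eq:sde} is $\sum_{i<l}r_{il}L_{il}$, where $L_{il}=L_{li}$ extracts the coefficient of $\theta^2$ after the substitution
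\[
(v_i,v_l)\mapsto(v_i\cos\theta+v_l\sin\theta,\ -v_i\sin\theta+v_l\cos\theta).
\]
If $\mathcal Q$ is a quadratic form whose coefficients involve neither $v_i$ nor $v_l$, then
\begin{equation}\label{eq:quad}
L_{il}\mathcal Q(v_i)=\mathcal Q(v_l)-\mathcal Q(v_i).
\end{equation}
Throughout this proof we write $F_{ij}=v_i^\top Fv_j$ and $H_{ij}=v_i^\top Hv_j$.

\smallskip\noindent\textbf{Step 1: the one-particle flow preserves order.}
Let $f_i(t)=\overline{F_{ii}}$ and $h_i(t)=\overline{H_{ii}}$. By \eqref{eq:quad}, $\dot f_i=\sum_{l\ne i}r_{il}(f_l-f_i)$. In terms of the gaps $g_a=f_a-f_{a+1}$, this reads
\[
\dot f_i=\sum_{a<i}g_a\sum_{l\le a}r_{il}-\sum_{a\ge i}g_a\sum_{l>a}r_{il}.
\]
Hence the gaps solve a linear system, in which the coefficient of $g_a$ in $\dot g_i$ is
\[
\sum_{l\le a}(r_{il}-r_{i+1,l})\quad\text{if }a<i,\qquad
\sum_{l>a}(r_{i+1,l}-r_{il})\quad\text{if }a>i .
\]
Both sums are nonnegative, because closer eigenvalues have larger rates. By the positivity principle, $f_1(t)\ge\cdots\ge f_k(t)$ at all times, and the same holds for $h$. Therefore
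\[
p_{ij}:=r_{ij}(f_i-f_j)(h_i-h_j)\ge0\qquad(i\ne j).
\]

\smallskip\noindent\textbf{Step 2: independent particles.}
For a symmetric array $u$ and $i\ne j$, put
\[
(\mathcal Lu)_{ij}=\sum_{l\ne i,j}\bigl[r_{il}(u_{lj}-u_{ij})+r_{jl}(u_{il}-u_{ij})\bigr].
\]
Let $w_{ij}=\frac12(f_ih_j+f_jh_i)$ for all $i,j$. Then $r_{ij}(w_{ii}+w_{jj}-2w_{ij})=p_{ij}$, and the product rule gives
\begin{equation}\label{eq:w}
\dot w_{ij}=(\mathcal Lw)_{ij}+p_{ij}\quad(i\ne j),\qquad
\dot w_{ii}=2\sum_{l\ne i}r_{il}(w_{il}-w_{ii}).
\end{equation}

\smallskip\noindent\textbf{Step 3: the fermionic observable.}
For $i\ne j$ let
\[
\psi_{ij}=\tfrac12(F_{ii}H_{jj}+F_{jj}H_{ii})-F_{ij}H_{ij}.
\]
This is the polarization of a $2\times2$ determinant, so it is invariant under rotations of $(v_i,v_j)$. It is a quadratic form in each of $v_i$ and $v_j$. By \eqref{eq:quad}, $\frac d{dt}\bar\psi=\mathcal L\bar\psi$. The array $u=w-\bar\psi$, indexed by pairs $i\ne j$, vanishes at time $0$ and solves $\dot u=\mathcal Lu+p$. Hence $\bar\psi_{ij}\le w_{ij}$.

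\smallskip\noindent\textbf{Step 4: the bosonic observable.}
Let $\beta_{ii}=F_{ii}H_{ii}$, and for $i\ne j$ let
\[
\beta_{ij}=\tfrac12(F_{ii}H_{jj}+F_{jj}H_{ii})+2F_{ij}H_{ij}.
\]
For $v=v_i\cos\theta+v_j\sin\theta$, the part of $(v^\top Fv)(v^\top Hv)$ that is even in $\theta$ equals
\[
\beta_{ii}\cos^4\theta+2\beta_{ij}\cos^2\theta\sin^2\theta+\beta_{jj}\sin^4\theta .
\]
The coefficient of $\theta^2$ gives $L_{ij}\beta_{ii}=2(\beta_{ij}-\beta_{ii})$. Averaging over $\theta$ shows that $3\beta_{ii}+3\beta_{jj}+2\beta_{ij}$ is invariant under rotations of $(v_i,v_j)$. It follows that $L_{ij}\beta_{ij}=3(\beta_{ii}+\beta_{jj}-2\beta_{ij})$. The remaining terms of the generator are given by \eqref{eq:quad}. Subtracting \eqref{eq:w}, we find that $u=\bar\beta-w$ solves
\begin{align*}
\dot u_{ij}&=(\mathcal Lu)_{ij}+3r_{ij}(u_{ii}+u_{jj}-2u_{ij})+2p_{ij}\qquad(i\ne j),\\
\dot u_{ii}&=2\sum_{l\ne i}r_{il}(u_{il}-u_{ii}),
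\end{align*}
with $u(0)=0$. The positivity principle gives $\bar\beta_{ij}\ge w_{ij}$.

\smallskip\noindent\textbf{Step 5: conclusion.}
By Steps 3 and 4, for $i\ne j$,
\[
3\,\overline{F_{ij}H_{ij}}=\bar\beta_{ij}-\bar\psi_{ij}\ge0 .
\]
Take $t=\frac12$ and average over the eigenvalue paths with a given endpoint. The conditional expectation of $F_{ij}H_{ij}$ given $\Lambda_{1/2}$ is then nonnegative. The matrix $\Gamma=Y+B_{1/2}$ has density proportional to $\exp(\Tr(Y\Gamma)-\frac12\Tr\Gamma^2)$. Given its eigenvalues $\Lambda$, its eigenvectors thus have law $\mu_{Y,\Lambda}$, up to signs that do not affect $F_{ij}H_{ij}$. Its eigenvalues have positive density on the set of strictly decreasing sequences. The inequality therefore holds for almost every such $\Lambda$, and by continuity for every nonincreasing $\Lambda$.
\end{proof}

\section{Wishart matrices}\label{app:wishart}
We recall some standard facts; see \cite[Chapter~3]{muirhead}. Let $B$ be a standard Gaussian $p\times r$ matrix with $p\le r$. Each diagonal entry of $(BB^\top)^{-1}$ has the law of $1/\chi^2_{r-p+1}$. If $r\ge p+2$, then
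\[
\EE(BB^\top)^{-1}=\frac{I_p}{r-p-1},\qquad\EE\|B^\dagger\|_F^2=\frac p{r-p-1}.
\]
If $r\le p+1$, then $\EE\|B^\dagger\|_F^2=\infty$. Finally, $\EE\,b^\top(BB^\top)^{-1}b=p/r$ for each column $b$ of $B$, since these $r$ exchangeable quantities sum to $p$.

\end{document}
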